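# The Price of Navigation in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder it is to learn from a single trajectory of an unknown communicating MDP than from a generative model. For a vector $n$ of sample counts, let $F(n)$ be the mass of the smallest allocation that dominates $n$ and satisfies the *navigation constraints*. We prove that online access is equivalent to a generative model that sells samples in batches, at price $F(n)$ per batch. Each model simulates the other exactly, losing a factor $1+\varepsilon$ and an additive $\widetilde O(DS^2A/\varepsilon^2)$ in expected cost, where $D$ is the diameter. This holds for every pure exploration task, instance and confidence level, and for any number of adaptive batches. Imposing the constraints only on the total counts, as the asymptotic theory does, is not enough: the loss is $O(\sqrt{SA})$, and this is tight up to a logarithm. As an application, we give an efficient best policy identification algorithm. For noisy rewards and a fixed discount, its leading term matches the instance-specific lower bound up to logarithms at every confidence level.

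## 1 Introduction

Most sample complexity results in reinforcement learning use one of two access models. A *generative model* returns a sample from any state-action pair on request. An *online* learner has a single trajectory, and must travel to a state before sampling there. The first model is easier to analyse, but a physical system usually offers only the second. Results have mostly been carried from one to the other task by task.

Al Marjani, Garivier and Proutiere [AGP21] asked what this change of model costs. They studied best policy identification (BPI) as the risk $\delta$ tends to zero. Their lower bound differs from the generative one in a single respect: sampling frequencies must obey the balance equations of the MDP, which they call navigation constraints. They left open what happens at moderate confidence, and in particular what role mixing times play.

We study the question without fixing a task or taking a limit. The navigation constraints account for the whole leading-order cost, provided that they are imposed on *each round of adaptivity* separately.

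**Our contributions.**

- We prove that online access and the batch-priced generative model simulate each other, up to a factor $1+\varepsilon$ and an additive $\widetilde O(DS^2A/\varepsilon^2)$ (Theorems 2 and 5). The online simulator, Survey-and-Serve, knows neither the dynamics nor $D$, and needs no ergodicity or aperiodicity. It also learns the whole price function $F$ to relative accuracy $\varepsilon$.
- The additive term is optimal up to logarithms for general adaptive requests when $2S\le A\le S^{10}$, even if $1+\varepsilon$ is relaxed to any constant (Proposition 4).
- Any generative algorithm with total counts $N$ can be run online with leading cost $O(\min(D,\sqrt{SA}))\,F(N)$ (Theorem 7). For some tasks, every online algorithm must pay this factor, up to a logarithm (Proposition 3).
- For BPI with noisy rewards, we obtain expected sample complexity $\widetilde O(T_o\log(1/\delta)+DS^2A)$ for all $\delta$, up to a power of $1/(1-\gamma)$ (Theorem 8). Here $T_o$ is the constant in the *lower* bound of [AGP21]. No mixing time appears.

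### 1.1 Related work

**Instance-specific bounds.** The tracking method of [GK16] was extended to MDPs with a generative model in [AP21] and to the online setting in [AGP21]. Both reach a convex upper bound on the characteristic time as $\delta\to0$. Non-asymptotic guarantees for online BPI are studied in [LRP26]. For episodic MDPs see [WJ22, KJ26], and for average rewards from one trajectory see [LRA26, Wan26]. Each of these works treats one task.

**Sample collection.** The closest works are GOSPRL [TPVL21], which introduced the problem of simulating a generative model online, and CovGame [ATK23], which collects a fixed demand in episodic MDPs. Section 6 compares them with our results. Cheung [Che19] maximizes a fixed concave function of average outcomes in communicating MDPs, using lazy gradient updates.

**Techniques we borrow.** We use optimistic planning with doubling epochs [JOA10]. Our variance argument is a one-step form of the Bernstein analysis for shortest path problems [RCMK20]. Our potential comes from packing, load balancing and scheduling [PST95, AAG+95, TE92]. Log-barrier designs go back to [KW60] and were used for exploration in [LYCF24]. Our hard instances adapt pointer chasing [NW93] and the reward-free lower bound of [JKSY20].

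**Outline.** Section 2 defines the access models. Section 3 states the lower bounds, Section 4 the algorithm, and Section 5 the upper bounds. The proofs are in the appendix.

## 2 Setting and notation

**MDPs.** An MDP $\mathcal M$ has $S$ states and $A$ actions. Its set $\mathcal Z$ of state-action pairs has size $Z=SA\ge2$. Playing $z=(s,a)$ produces an independent *outcome*: a reward in $[0,1]$ and a next state drawn from $p_z$. We write $p_zh=\sum_{s'}p_z(s')h(s')$.

**Assumption 1.** $\mathcal M$ is communicating.

Let $D$ be one plus the diameter. The diameter is the maximum over $s,s'$ of the least expected time to reach $s'$ from $s$. The initial state is arbitrary.

**Flows and prices.** A *flow* is a vector $x\in\mathbb R_+^{\mathcal Z}$ that satisfies the navigation constraints $\sum_ax_{sa}=\sum_zx_zp_z(s)$ for all $s$. Its mass is $|x|=\sum_zx_z$, and $\Omega$ is the set of flows of mass one. For $n,w\in\mathbb R_+^{\mathcal Z}$, define the *price* and the *gain*
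$$F(n)=\min\{|x|:\ x\text{ is a flow},\ x\ge n\},\qquad g(w)=\max_{\omega\in\Omega}\langle w,\omega\rangle .$$
The function $F$ is monotone, homogeneous and subadditive.

**Lemma 1.** For a function $h$ on states, let $u^h_{sa}=1+h(s)-p_{sa}h$. If $u^h\ge0$, then $\max h-\min h\le D-1$. Moreover,
$$F(n)=\max_{h:\,u^h\ge0}\langle n,u^h\rangle=\max_{w\ne0}\frac{\langle w,n\rangle}{g(w)},\qquad |n|\le F(n)\le D|n|,\qquad w_z\le Dg(w).$$

*Proof.* If $u^h\ge0$, then $h(s_t)-t$ is a supermartingale under every policy. Stopping it at a hitting time bounds the range of $h$, and gives $u^h\le D$. The first identity is linear programming duality. The second follows from $\langle w,n\rangle\le g(w)F(n)$ and $g(u^h)=1$. The inequalities follow from the identities. ∎

**Access models.** An *online algorithm* follows one trajectory and pays its length $\tau$.

A *request process* posts batches $n_1,\dots,n_B\in\mathbb R_+^{\mathcal Z}$, where $B$ is random and finite. Batch $b$ can be *delivered* once at least $\sum_{b'\le b}n_{b',z}$ outcomes of each pair $z$ are available. Only then is the next batch posted. Batches, and the decision to stop, may depend on the whole past, on private randomness and on $\mathcal M$. The cost of the process is
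$$\mathrm{Price}=\sum_{b=1}^BF(n_b).$$

A *batch algorithm* is a request process that does not know $\mathcal M$ and, after batch $b$, has seen only the first $\lfloor\sum_{b'\le b}n_{b',z}\rfloor$ outcomes of each pair $z$. It is an ordinary generative algorithm that is charged $F(n_b)$ instead of $|n_b|$.

**Notation.** $N(t)$ is the vector of counts after $t$ steps. $C$ denotes a universal constant that may change from line to line. Throughout, $\varepsilon\in(0,1/20]$ and $\alpha\in(0,1]$, and
$$\Lambda(\varepsilon,\alpha)=C\,\frac{DS^2A}{\varepsilon^2}\log^2\frac{DSA}{\varepsilon\alpha},\qquad \Lambda(\varepsilon)=\Lambda(\varepsilon,1).$$

## 3 Sample complexity lower bounds

Our first result says that an online learner cannot undercut batch prices.

**Theorem 2.** For every online algorithm and every $\varepsilon$, there is a batch algorithm whose output has the same law on every MDP, and which satisfies
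$$\mathbb E[\mathrm{Price}]\le(1+8\varepsilon)\,\mathbb E[\tau]+\Lambda(\varepsilon).$$

The lower bound of [AGP21] applies the navigation constraints once, to the expected total counts. Applying them to each batch can give much more.

**Proposition 3.** Let $L\ge20$ and let $k$ be a positive multiple of $100$. There is an identification task on a family of MDPs with $S=A=D=L$ and known deterministic dynamics such that:

1. some generative algorithm is always correct, and its total counts satisfy $\mathbb E[F(N)]\le kL(2+\log L)$;
2. every online algorithm that is correct with probability $3/4$ has $\mathbb E[\tau]\ge kL^2/200$ on some member of the family.

Since $k$ is arbitrary, the overhead $\Lambda$ cannot absorb this gap of order $\sqrt{SA}/\log(SA)$.

Finally, an overhead of order $DS^2A$ is needed to serve general request processes.

**Proposition 4.** For every $c\ge1$ there are $c'>0$ and infinitely many $S$ such that the following holds for all $d\ge1$ and $2S\le A\le S^{10}$. For every online procedure that delivers batches, there are an MDP with $S$ states, $A$ actions and $D\ge d$, and a request process, for which the last delivery time satisfies
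$$\mathbb E[\tau]\ge c\,\mathbb E[\mathrm{Price}]+c'DS^2A .$$

## 4 Algorithm

Survey-and-Serve has two stages. The survey learns the prices. The service delivers the batches.

### 4.1 Optimistic planning

Let $\ell_t=\log(Z(t+2)/\alpha)$, and let $\hat p_z$ be the empirical transition law at time $t$. Define $\mathcal C_z$ as the set of laws $q$ such that
$$N_z(t)\,\big(\sqrt{q(s')}-\sqrt{\hat p_z(s')}\big)^2\le5\ell_t\quad\text{for all }s'.$$
Time $t$ is *valid* if $p_z\in\mathcal C_z$ for all $z$.

In the *optimistic MDP*, the agent chooses both an action $a$ and a law $q\in\mathcal C_{sa}$. Each $\mathcal C_z$ is a polytope that contains a law of full support, so this amounts to a finite communicating MDP. Let $\tilde g(w)$ be its optimal gain for the rewards $w$. Let $\tilde D$ be one plus its diameter, and let $\tilde F(n)=\max_{w\ne0}\langle w,n\rangle/\tilde g(w)$. At valid times, $\tilde g\ge g$ and $\tilde D\le D$.

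For $w\ne0$, the optimality equation
$$1+h(s)=\max_{a,\ q\in\mathcal C_{sa}}\Big\{\frac{w_{sa}}{\tilde g(w)}+qh\Big\}\tag{1}$$
has a solution [Put94, Chapter 9]. We write $\mathrm{Plan}(w)$ for a deterministic policy that attains the maximum. All these objects can be computed by linear programming.

### 4.2 Sampling rule

During the service, $X_z$ is one plus the number of plays of $z$ since the end of the survey. The vector $R$ is the demand *admitted* so far. Each batch is admitted gradually, so as to maintain
$$\Psi=\sum_z(R_z/X_z)^{\eta}\le1 .$$
This invariant implies $R\le X$, so a fully admitted batch can be delivered.

> **Algorithm 1: Survey-and-Serve$(\varepsilon,\alpha)$**
>
> *Survey.* Repeat:
>
> 1. Set $w_z=1/(N_z+1)$. If $120\,\tilde DS\ell_t\,\tilde g(w)\le\varepsilon^2$, quote the current $\tilde F$ and go to the service.
> 2. Open an epoch and set $\bar N=N$. Follow $\mathrm{Plan}(w)$ until $N_z>2\bar N_z$ for some $z$.
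>
> *Service.* Set $X=\mathbf 1$ and $R=\frac12\mathbf 1$. Start with the dummy batch $n_0=\frac12\mathbf 1$. Repeat:
>
> 3. Set $\eta=\varepsilon^{-1}\log(Z\bar t)$, where $\bar t$ is the least power of two larger than $t$.
> 4. Add to $R$ the largest fraction of the unadmitted part of the current batch that keeps $\Psi\le1$. If nothing remains, deliver the batch, receive the next one and repeat this step.
> 5. Now $\Psi=1$. Open a new epoch if no service epoch is open, if $\eta$ has changed, or if some coordinate of $R$ or $X$ exceeds $1+\varepsilon/\eta$ times its value at the start of the current epoch. On opening an epoch, set $w_z=R_z^\eta/X_z^{\eta+1}$ and compute $\mathrm{Plan}(w)$.
> 6. Play one step of the current plan and update $X$.

Initially $\Psi=Z2^{-\eta}\le1$. Plays and increases of $\eta$ can only decrease $\Psi$, so the invariant is maintained. Only outcomes collected during the service are delivered. They are therefore independent of the quoted prices.

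## 5 Main results and sample complexity analysis

**Theorem 5.** In every communicating MDP, Survey-and-Serve has the following properties.

1. With probability at least $1-\alpha$, the survey ends at a valid time. In that case, $\tilde F(n)\le F(n)\le(1+3\varepsilon)\tilde F(n)$ for all $n\ge0$.
2. For every request process, which may use the quoted $\tilde F$, the last delivery time satisfies
$$\mathbb E[\tau]\le(1+8\varepsilon)\,\mathbb E[\mathrm{Price}]+\Lambda(\varepsilon,\alpha).$$

The delivered outcomes of the pairs form independent i.i.d. sequences. A batch algorithm therefore behaves exactly as it would with a generative model. Together with Theorem 2, this gives the equivalence.

**Corollary 6.** Consider any task whose requirement is a condition on the law of the output. If it is solved in one of the two models with expected cost $T(\mathcal M)$, then it is solved in the other with expected cost at most $(1+8\varepsilon)T(\mathcal M)+\Lambda(\varepsilon)$, simultaneously for all communicating $\mathcal M$.

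The overhead does not depend on the task or on its confidence level. Our next result covers generative algorithms that were not designed with batches in mind.

**Theorem 7.** Every generative algorithm, with total counts $N$, can be simulated exactly by an online algorithm such that
$$\mathbb E[\tau\mathbf 1_{\mathcal V}]\le10\min(D,\sqrt{SA})\;\mathbb E[F(N)]+\Lambda(1/20,\alpha),$$
where $\mathcal V$ is an event of probability at least $1-\alpha$.

By Proposition 3, the worst-case factor is optimal up to a logarithm.

**Best policy identification.** Fix a discount $\gamma$, let $H=1/(1-\gamma)$, and let $A\ge2$. As in [AGP21], rewards are independent of next states, and the optimal policy $\pi^\star$ is unique. The gaps are $\Delta_{sa}=V^\star(s)-Q^\star(s,a)$, and $\Delta_{\min}$ is the least positive gap. An algorithm is $\delta$-PC if it returns $\pi^\star$ with probability at least $1-\delta$ on every such MDP.

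In our notation, the characteristic time of [AGP21] is
$$T_o=\min\Big\{F(n):\ \sum_zn_z\,\mathrm{KL}_{\mathcal M|\mathcal M'}(z)\ge1\ \text{ whenever }\pi^\star\text{ is not optimal in }\mathcal M'\Big\},$$
where $\mathrm{KL}_{\mathcal M|\mathcal M'}(z)$ is the divergence between the outcome laws at $z$. Their information constraint states that every $\delta$-PC algorithm has $\sum_z\mathbb E[N_z(\tau)]\,\mathrm{KL}_{\mathcal M|\mathcal M'}(z)\ge\mathrm{kl}(\delta,1-\delta)$. Appending a return trip to the initial state turns the expected counts into a flow. Hence
$$\mathbb E[\tau]\ge T_o\,\mathrm{kl}(\delta,1-\delta)-D.$$

**Theorem 8.** For every $\delta\le1/2$ there is a $\delta$-PC online algorithm, using polynomial computation per step, with the following guarantee. If the rewards of $\mathcal M$ are Bernoulli with means in $[1/4,3/4]$, then
$$\mathbb E[\tau]=\widetilde O\Big(H^{11}\big(T_o\log(1/\delta)+DS^2A\big)\Big).$$
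The hidden factor is polylogarithmic in $S,A,D,H,T_o$ and $1/\Delta_{\min}$, and does not depend on $\delta$.

### 5.1 Proof sketch

**Collecting weight.** $\mathrm{Plan}(w)$ earns $w/\tilde g(w)$ at rate $1-\varepsilon$. The losses are $D$ per epoch and a total learning cost of $\widetilde O(DS^2A/\varepsilon)$. This guarantee is multiplicative, so it is unaffected by the widely different scales of the weights.

**Admitting demand.** Since $\Psi=1$ at every play of the service, the weight collected in an epoch nearly equals the weight of the demand $r$ admitted in it. By duality, $\langle w,r\rangle/g(w)\le F(r)$. The epoch therefore lasts about $F(r)$ steps at most. Epochs end only when a cumulative quantity grows by a given factor, so there are $\widetilde O(SA/\varepsilon^2)$ of them, however many batches are posted.

**The converse.** The counts of a stretch of trajectory have a price close to its length. A batch algorithm can therefore follow an online algorithm by keeping a small reserve and repeatedly ordering what has just been consumed.

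## 6 Comparison with GOSPRL and CovGame

GOSPRL [TPVL21] collects a demand $n$ in $\widetilde O(D|n|+D^{3/2}S^2A)$ steps with high probability. We make three remarks.

1. Theorem 5 replaces the leading term by $(1+8\varepsilon)F(n)$, in expectation, and lowers $D^{3/2}$ to $D$. The gain in the leading term can be a full factor $D$. For instance, a uniform demand on a deterministic cycle has $F(n)=|n|$.
2. The authors of [TPVL21] raise the problem of competing with the exactly optimal collection strategy when the dynamics are unknown. By the return-trip argument, that strategy needs at least $F(n)-D$ steps in expectation. Theorem 5 therefore matches it, up to $1+8\varepsilon$ and an overhead independent of $n$.
3. CovGame [ATK23] also has a minimum flow as its leading term, up to constant and logarithmic factors. It uses episodic resets and treats one demand given in advance, so repeated calls pay its overhead repeatedly.

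## 7 Conclusion

Learning from one trajectory amounts to batched experimental design under the cost function $F$. Relative to a generative model, the learner pays for the navigation constraints in each round, plus an overhead governed by the diameter.

Several questions remain open. Proposition 4 uses a request process that knows the MDP, so an overhead of $\widetilde O(DSA)$ may be possible for batch algorithms. We have not shown that the power $\varepsilon^{-2}$ is necessary. The power of $H$ in Theorem 8 has not been optimized, and that theorem needs noisy rewards.

## Appendix A. Sampling rule

We use two elementary facts. First, Chernoff's bound, the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, and a union bound over pairs, next states and counts give
$$\mathbb P(t\text{ is not valid})\le2ZSt\,e^{-5\ell_t}\le\alpha(t+2)^{-4}.\tag{2}$$
Second, for all $Y\ge2$ and $t\ge0$,
$$Y\ell_t^2\le\varepsilon t+CY\log^2\big(YZ/(\varepsilon\alpha)\big).\tag{3}$$
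To check (3), treat the cases $t\ge C(Y/\varepsilon)^2$ and $t<C(Y/\varepsilon)^2$ separately.

### A.1 A one-step inequality

**Lemma 9.** Let $\pi=\mathrm{Plan}(w)$ be computed at a valid time $t$. There is a function $f$ with values in $[0,\tilde D]$ such that, for every pair $z=(s,\pi(s))$,
$$\frac{w_z}{\tilde g(w)}\ge1-\varepsilon+f(s)-p_zf-\frac{120\,\tilde DS\ell_t}{\varepsilon\,(N_z(t)+1)} .$$

*Proof.* Let $h$ solve (1), with $\min h=0$. Then $qh\le1+h(s)$ for every available $q$. The supermartingale argument of Lemma 1, applied to the optimistic MDP, gives $h\le\tilde D$.

Put $f=\varphi\circ h$, where $\varphi(x)=(1-\varepsilon)x+\varepsilon x^2/(2\tilde D)$. On $[0,\tilde D]$, the slope of $\varphi$ lies in $[1-\varepsilon,1]$.

Let $q$ attain the maximum in (1) at $z$. Set
$$u=w_z/\tilde g(w),\qquad v=\mathrm{Var}_{p_z}(h),\qquad \rho=\sum_{s'}\big(\sqrt{q(s')}-\sqrt{p_z(s')}\big)^2 .$$
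Both laws belong to $\mathcal C_z$, so $\rho\le40S\ell_t/(N_z(t)+1)$.

Write $q-p_z=2\sqrt{p_z}(\sqrt q-\sqrt{p_z})+(\sqrt q-\sqrt{p_z})^2$ and centre $h$ at $p_zh$. The Cauchy–Schwarz inequality gives
$$|qh-p_zh|\le2\sqrt{v\rho}+\tilde D\rho\le\frac{\varepsilon v}{2\tilde D}+\frac{3\tilde D\rho}{\varepsilon}.$$
Since $\varphi$ is quadratic and $1$-Lipschitz,
$$p_zf=\varphi(p_zh)+\frac{\varepsilon v}{2\tilde D}\ge\varphi(qh)-\frac{3\tilde D\rho}{\varepsilon}.$$
Finally, $qh-h(s)=1-u$. Hence $\varphi(qh)-f(s)=\xi(1-u)$ for some $\xi\in[1-\varepsilon,1]$, and this is at least $1-\varepsilon-u$. ∎

### A.2 The rate of collection

Call an epoch valid if it starts at a valid time. Let $K_t$ be the number of epochs used in the first $t$ plays. Let $G_t$ be the sum of $w_z/\tilde g(w)$ over those of the first $t$ plays that belong to valid epochs. In each term, $z$ is the pair played, and $w$ and $\tilde g$ are those of the epoch.

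**Lemma 10.** For every bounded stopping time $\sigma$,
$$(1-\varepsilon)\,\mathbb E[\sigma]\le\mathbb E\big[G_\sigma+DK_\sigma+480\,\varepsilon^{-1}DSZ\ell_\sigma^2\big]+1 .$$

*Proof.* Let $\bar N$ and $\bar X$ be the counts at the start of the current epoch. Before each play, $N\le2\bar N$. In the survey this holds by construction. In the service,
$$N-\bar N=X-\bar X\le\bar X\le\bar N .$$
The last inequality holds because the survey has played every pair, by its stopping test and the bound $w_z\le\tilde D\tilde g(w)$. Consequently,
$$\sum_{t<\sigma}\frac1{\bar N_{z_t}+1}\le\sum_{t<\sigma}\frac2{N_{z_t}(t)+1}\le4Z\ell_\sigma.\tag{4}$$

It also follows that an epoch starting at time $t$ has at most $t+1$ plays. By (2), the expected total length of the invalid epochs is at most $\sum_t(t+1)(t+2)^{-4}\le1$.

Now sum Lemma 9 over the plays of the valid epochs, using (4) and $\tilde D\le D$. In expectation, $p_{z_t}f$ may be replaced by $f(s_{t+1})$. The terms $f(s_t)-f(s_{t+1})$ then telescope to at least $-D$ in each epoch. ∎

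## Appendix B. Sample complexity upper bounds

### B.1 Accuracy of the prices: proof of Theorem 5(1)

The survey ends almost surely, by Section B.2 applied with $B=0$. By (2), all times are valid with probability at least $1-\alpha$.

Suppose the survey ends at a valid time $t$, and fix any $w\ne0$. Let $\omega\in\Omega$ be a stationary state-action distribution of $\mathrm{Plan}(w)$ in the true MDP. Average Lemma 9 against $\omega$. The terms in $f$ cancel, by the navigation constraints. By the stopping test and $g\le\tilde g$, the last term averages to at most $\varepsilon$. Thus
$$(1-2\varepsilon)\tilde g(w)\le g(w)\le\tilde g(w)\quad\text{for all }w.$$
Lemma 1 now gives $\tilde F\le F\le\tilde F/(1-2\varepsilon)\le(1+3\varepsilon)\tilde F$. ∎

### B.2 Delivery time: proof of Theorem 5(2)

Fix $T$ and let $\sigma=\min(\tau,T)$. We bound $K_\sigma$ and $G_\sigma$ on every trajectory.

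**Number of epochs.** Each completed survey epoch doubles some $N_z+1$, so there are at most $CZ\ell_\sigma$ of them.

In the service, put $\kappa=\varepsilon/\eta\ge\varepsilon^2/(2\ell_\sigma)$. The exponent $\eta$ changes at most $C\ell_\sigma$ times. Every other change of epoch means that one of the $2Z$ coordinates of $(R,X)$ has grown by a factor $1+\kappa$. These coordinates are nondecreasing and lie in $[1/2,\sigma]$. Hence
$$K_\sigma\le CZ\ell_\sigma^2/\varepsilon^2 .\tag{5}$$

**Survey epochs.** The stopping test has failed at the start of each of them. If the epoch is valid, this gives $1/\tilde g(w)\le120DS\ell_\sigma/\varepsilon^2$. By (4), the survey contributes at most $480DSZ\ell_\sigma^2/\varepsilon^2$ to $G_\sigma$.

**Service epochs.** Consider a valid service epoch that starts at time $t_0$, truncated at $\sigma$. Let $(\bar R,\bar X)$ and $(\bar R+r,\bar X+x)$ be the values of $(R,X)$ just before its first and last plays. Then $0\le r\le\kappa\bar R$ and $0\le x\le\kappa\bar X$, and $\Psi=1$ at both points.

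By the mean value theorem, there is a point $(R,X)$ on the segment between them at which
$$\sum_zw'_zx_z=\sum_zw'_z\frac{X_z}{R_z}r_z,\qquad\text{where } w'_z=\frac{R_z^\eta}{X_z^{\eta+1}} .$$
Since $\kappa\eta=\varepsilon$, we have $e^{-2\varepsilon}w\le w'\le e^{\varepsilon}w$. We bound each term on the right.

- If $R_z/X_z\ge e^{-\varepsilon}$, the term is at most $e^{2\varepsilon}w_zr_z$.
- Otherwise, it equals $(R_z/X_z)^\eta\,r_z/R_z$, which is at most $\kappa e^{-\varepsilon\eta}\le\kappa/(Zt_0)$.

It follows that
$$\langle w,x\rangle\le e^{4\varepsilon}\langle w,r\rangle+1/t_0 .$$

By Lemma 1, $\langle w,r\rangle\le g(w)F(r)$. Moreover, $1=\Psi=\langle w,\bar X\rangle\le Dg(w)\,t_0$, so $1/t_0\le Dg(w)$. The last play of the epoch, which $x$ does not count, has weight at most $Dg(w)$. As $\tilde g(w)\ge g(w)$, the epoch contributes at most $e^{4\varepsilon}F(r)+2D$ to $G_\sigma$.

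Each $r$ is a nonnegative combination of batches. Over all epochs, the coefficients of any one batch sum to at most one. By subadditivity and homogeneity, the values $F(r)$ therefore sum to at most $F(n_0)+\mathrm{Price}\le DZ+\mathrm{Price}$.

**Conclusion.** Lemma 10 and (5) give
$$(1-\varepsilon)\,\mathbb E[\sigma]\le e^{4\varepsilon}\,\mathbb E[\mathrm{Price}]+C\varepsilon^{-2}DSZ\;\mathbb E[\ell_\sigma^2].$$
Apply (3) to the last term, use $e^{4\varepsilon}/(1-2\varepsilon)\le1+8\varepsilon$, and let $T\to\infty$. ∎

### B.3 Fully adaptive algorithms: proof of Theorem 7

Run Survey-and-Serve with $\varepsilon=1/20$. Let $\mathcal V$ be the event that the survey ends at a valid time. Let $x^\circ$ maximize $\sum_z\log x_z$ subject to $\tilde F(x)\le1$. The first-order condition reads
$$\sum_zx_z/x^\circ_z\le Z\tilde F(x)\quad\text{for all }x\ge0.\tag{6}$$

Let $e_z$ be the unit vector at $z$. Whenever the generative algorithm asks for an outcome of $z$ that has not been delivered, post the batch $e_z+\tilde F(e_z)x^\circ$. Its quoted price is at most $2\tilde F(e_z)$. Let $\theta$ be the running sum of the values $\tilde F(e_z)$. The cumulative demand is then always at least $\theta x^\circ$.

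Put $P=\tilde F(N)$. The batches posted while $\theta<\sqrt ZP$ raise $\theta$ to at most $(\sqrt Z+1)P$. A later batch can only be caused by a pair with $N_z>\sqrt ZPx_z^\circ$. By (6), there are at most $\sqrt Z$ such pairs. Each of them adds at most $N_z\tilde F(e_z)\le P$ to $\theta$. So $\theta\le3\sqrt ZP$ at the end.

On $\mathcal V$, we also have $P\le F(N)$ and $\theta\le D|N|\le DF(N)$. Hence, on $\mathcal V$,
$$\mathrm{Price}\le6(1+3\varepsilon)\min(D,\sqrt Z)\,F(N).$$
Apply Theorem 5(2) to the request process that posts these batches on $\mathcal V$ and nothing otherwise. The result follows from $6(1+3\varepsilon)(1+8\varepsilon)\le10$. ∎

## Appendix C. Sample complexity lower bounds

### C.1 The price of a stretch of trajectory

**Lemma 11.** For every online algorithm and every finite stopping time $a$,
$$\mathbb E\Big[\sup_{b\ge a}\big\{F(N(b)-N(a))-(1+2\varepsilon)(b-a)\big\}\ \Big|\ \mathcal F_a\Big]\le C\,\frac{DS}{\varepsilon}\log\frac{3D}{\varepsilon},$$
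where $\mathcal F_a$ is the history up to time $a$.

*Proof.* Fix $h\in[0,D]^S$ with $u^h\ge0$. Put $u_t=u^h_{z_t}$ and $Y_t=D/\varepsilon+h(s_t)$. Given the past and $z_t$, the mean of $Y_{t+1}$ is
$$Y_t+1-u_t\le Y_te^{(1-u_t)/Y_t}.$$
So $Y_b\exp\big(\sum_{a\le t<b}(u_t-1)/Y_t\big)$ is a nonnegative supermartingale in $b$.

Since $D/\varepsilon\le Y_t\le(1+\varepsilon)D/\varepsilon$, we have $\frac{u_t-1}{Y_t}\ge\frac\varepsilon D\big(\frac{u_t}{1+\varepsilon}-1\big)$. By Ville's inequality, with conditional probability at least $1-e^{-y}$,
$$\sum_{a\le t<b}u_t\le(1+\varepsilon)(b-a)+2D(y+1)/\varepsilon\quad\text{for all }b\ge a.$$

The set of such functions $h$ contains an $\varepsilon/2$-net, in the supremum norm, of size at most $(3D/\varepsilon)^S$. Moving to the net changes each $u_t$ by at most $\varepsilon$. Take a union bound over the net, apply the first identity of Lemma 1, and integrate the tail. ∎

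### C.2 Proof of Theorem 2

We may assume $\mathbb E[\tau]<\infty$. The batch algorithm first posts $\mathbf 1$. It then runs the online algorithm in segments, feeding it the delivered outcomes.

A segment that starts at time $a$ ends at the first time $b$ at which $N_z(b)>(1+\varepsilon)N_z(a)$ for some $z$. The batch $(1+\varepsilon)(N(b)-N(a))$ is then posted. During the segment, the cumulative demand is $\mathbf 1+(1+\varepsilon)N(a)$. Before each play, $N\le(1+\varepsilon)N(a)$. So the next outcome is always available, and the simulation is exact.

There are at most $CZ\varepsilon^{-1}\log(\tau+2)$ segments. Apply Lemma 11 at the start of each one. This gives
$$\mathbb E[\mathrm{Price}]\le DZ+(1+\varepsilon)(1+2\varepsilon)\,\mathbb E[\tau]+C\varepsilon^{-2}DSZ\log(3D/\varepsilon)\;\mathbb E[\log(\tau+2)].$$
To finish, use $Y\log(t+2)\le\varepsilon t+CY\log(Y/\varepsilon)$, which holds for $Y\ge2$. ∎

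### C.3 Proof of Proposition 3

**The task.** States and actions are $1,\dots,L$, and every action moves one step along a fixed cycle. Thus $D=L$ and $F(n)=L\max_s\sum_an_{sa}$.

Each state $s$ hides a permutation $\sigma_s$ of the actions. The pair $(s,a)$ gives reward $\sigma_s(a)/L$ with probability $1/k$, and reward $0$ otherwise. We call a nonzero reward a *hit*. Put $a_1=1$ and $a_{s+1}=\sigma_s(a_s)$. The task is to output $a_{L+1}$.

**Generative algorithm.** For $s=1,\dots,L$, sample $(s,a_s)$ until it is hit. The maximum of $L$ geometric variables of mean $k$ has mean at most $k(2+\log L)$. This proves the first claim.

**Online algorithms.** Draw the permutations independently and uniformly. Consider the first $t=kL/100$ laps of the cycle. The number of hits at a given state is binomial with mean $L/100$. So, except with probability at most $L2^{-L/2}$, no state receives $L/2$ hits. We stop the process if one does.

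Call $(s,a_s)$ a *true* pair. Let the *frontier* $f$ be the least state whose true pair has not been hit. Given the history, the permutations are independent, and uniform subject to their revealed values. Thus $a_{f+1}$ is uniform on at least $L/2$ values and is independent of $\sigma_{f+1},\dots,\sigma_L$. These maps are bijections, so
$$\mathbb P(a_s=a\mid\text{history})\le2/L\quad\text{for all }s>f\text{ and all }a.\tag{7}$$

By (7), the expected number of true pairs hit beyond the frontier is at most $tL\cdot\frac1k\cdot\frac2L=2t/k$.

While $f$ is unchanged, successive plays at state $f$ are a full lap apart. Since $f$ takes at most $L$ values, there are at most $t+L$ plays at the frontier. They produce at most $(t+L)/k$ hits in expectation.

The expected number of true pairs hit is therefore at most $(3t+L)/k\le L/25$. So all of them are hit with probability at most $1/25$. If one is not, then (7) shows that any answer is right with probability at most $2/L$.

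The probability of answering correctly within $tL$ steps is thus at most $1/25+2/L+L2^{-L/2}\le1/4$. An algorithm that is correct with probability $3/4$ must run longer with probability at least $1/2$. Hence $\mathbb E[\tau]\ge kL^2/200$ on average over the family. ∎

### C.4 Proof of Proposition 4

**The MDP.** Let $q=\lceil3200c\rceil$, and let $k$ be a large multiple of $q$. There are $k$ *hubs*, $kq$ *leaves* $(i,j)\in[k]\times[q]$, and one *sink*. So $S=k(q+1)+1$. The walk starts at hub 1, and all rewards are zero.

Every action at a leaf leads to the sink. Every action at the sink leads to hub 1 with probability $1/d$, and otherwise stays there. Each hub has three kinds of action:

- $k$ actions lead to the $k$ hubs;
- $kq$ *direct* actions each lead to one given leaf with probability $1/q$, and otherwise to the sink;
- every remaining action is an *urn*.

An urn $u$ hides an independent uniform word $\xi_u\in[q]^k$. It leads to the leaf $(i,\xi_u(i))$, with $i$ uniform. There are $U\ge kA/2$ urns, and $d\le D\le Cqd$.

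A *pull* is a play of an urn or of a direct action. Each pull is followed by a stay at the sink of mean length $d$. If $Q$ is the total number of pulls, then $\mathbb E[\tau]\ge d(\mathbb E[Q]-1)$.

**The requests.** The process posts at most $B_0=k/q$ batches. It stops early if, when the next batch is due, at least $UB_0/4$ pulls have been made. Otherwise it proceeds as follows.

1. Call an urn *eligible* if it has not been chosen before and has been pulled at most $k/q$ times. At least $U/2$ urns are eligible. Choose one of them, $u$, uniformly.
2. Form a word $y$ from $\xi_u$ by redrawing, uniformly, the coordinates that the trajectory has already revealed.
3. Among the action labels not yet requested, take the label $a$ that has been played least at leaves. It has been played there at most $U/q$ times.
4. Request $\nu=\lceil4U/(qk)\rceil\le5U/(qk)$ outcomes of each pair $((i,y_i),a)$, for $i\in[k]$.

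**Their price.** Give mass $\nu k$ to the urn $u$. For each of the at most $k/q$ redrawn coordinates $i$, give mass $q\nu$ to a direct action aimed at $(i,y_i)$. Play $a$ at all leaves, and route through the sink and hub 1. This defines a flow that dominates the batch. It has at most $2\nu k$ pulls, and each accounts for mass at most $d+3\le4d$. So each batch costs at most $40dU/q$, and
$$c\cdot\mathrm{Price}\le40c\,dUk/q^2\le dUk/(80q).$$

**Their delivery time.** Condition on the past, including the urns chosen earlier. The unrevealed coordinates of the eligible urns are independent and uniform. Hence $y$ is uniform, and until $u$ is pulled, the procedure's observations have the same law as if $y$ were independent of $u$ and of all the words.

Consider the next $\lfloor U/8\rfloor$ pulls, and three events.

- The urn $u$ is pulled. By the previous observation, this has probability at most $1/4$.
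- Some other word agrees with $y$ in more than $2k/q$ places. This has probability at most $Ue^{-k/(3q)}$, which is at most $1/8$ for large $k$, because $U\le S^{11}$.
- Neither of these happens, and yet at least $2U/q$ pulls reach requested leaves. Outside the second event, each pull other than $u$ does so with probability at most $2/q$. By Markov's inequality, the third event has probability at most $1/8$.

Delivery needs at least $4U/q-U/q-1\ge2U/q$ new arrivals at requested leaves. So each batch takes at least $U/8$ pulls with conditional probability at least $1/2$. It follows that $\mathbb E[Q]\ge U\,\mathbb E[B]/16$.

On the other hand, $Q\ge UB_0/4$ whenever $B<B_0$. Therefore
$$B_0\le\mathbb E[B]+B_0\,\mathbb P(B<B_0)\le20\,\mathbb E[Q]/U .$$
This gives $\mathbb E[\tau]\ge dUk/(40q)$, and so
$$\mathbb E[\tau]-c\,\mathbb E[\mathrm{Price}]\ge dUk/(80q)\ge c'DS^2A.$$
The inequality holds on average over the words, so it holds for some fixed MDP. ∎

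## Appendix D. Best policy identification: proof of Theorem 8

We design a batch algorithm that uses the quoted prices, and then apply Theorem 5.

### D.1 Gaps as linear functions of the rewards

We identify a deterministic policy $\pi$ with its set of pairs. For $z=(s,a)$, let $\Delta^\pi_z=V^\pi(s)-Q^\pi(z)$. Let $\mu(s)\in\mathbb R^{\mathcal Z}$ be the discounted occupancy of $\pi$ started at $s$, and let $r$ be the vector of mean rewards. Then
$$\Delta_z^\pi=\langle d^\pi_z,r\rangle,\qquad d^\pi_z=\mu(s)-e_z-\gamma p_z\mu .$$
The vector $d_z^\pi+e_z$ is supported on $\pi$ and has $\ell_1$ norm at most $2H$. We write $d_z^\star$ for $d_z^{\pi^\star}$.

Adding $W(s)-\gamma p_zW$ to the rewards, for any function $W$, changes no gap. We call this *shaping*. For any policy $\pi'$, shaping turns $r$ into $-\Delta^{\pi'}$. This holds for every $r$, so $d^\pi_z=-\sum_yd_z^\pi(y)\,d_y^{\pi'}$. Hence, in any norm,
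$$\|d^\pi_z\|\le\|d_z^{\pi'}\|+2H\max_{y\in\pi}\|d_y^{\pi'}\|.\tag{8}$$
We use the norms $\|d\|_x^2=\sum_yd(y)^2/x_y$.

**Lemma 12.** Suppose the rewards are Bernoulli with means in $[1/4,3/4]$. Let $x^\star$ attain $T_o$, and let $\lambda=\log(64H)$. Then, for all $z$,
$$x_z^\star\ge1/\lambda\qquad\text{and}\qquad\|d_z^\star\|_{x^\star}\le16\sqrt\lambda\,\Delta_z .$$

*Proof.* Fix $z=(s,a)$ and modify only this pair. Make it stay at $s$ with probability $1-1/(8H)$, and otherwise follow $p_z$. Set its mean reward to $7/8$ if $z\notin\pi^\star$, and to $1/8$ if $z\in\pi^\star$.

In the first case, $V^{\pi^\star}$ is unchanged and lies in $[H/4,3H/4]$. The advantage of $z$ over $\pi^\star$ is then at least $7/8-3/4-1/16>0$. In the second case, the new optimal value lies in $[H/4,3H/4]$, because some policy avoids $z$. The new gap of $z$ is then at least $1/4-1/8-1/16>0$.

In both cases, $\pi^\star$ is no longer optimal. The divergence at $z$ is at most $\log(8H)+\log8=\lambda$. This proves the first claim.

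The second claim is trivial for $z\in\pi^\star$, where $d_z^\star=0$. For another pair $z$, suppose that $v=\|d^\star_z\|^2_{x^\star}>256\lambda\Delta_z^2$. Define
$$r'_y=r_y-\frac{2\Delta_z\,d_z^\star(y)}{x_y^\star\,v}.$$
Then $\langle d_z^\star,r'\rangle=-\Delta_z$, so $\pi^\star$ is not optimal for $r'$. Also,
$$\sum_yx^\star_y(r_y-r_y')^2=4\Delta_z^2/v<1/(64\lambda).$$
By the first claim, $r'\in[1/8,7/8]^{\mathcal Z}$. Therefore $\mathrm{kl}(r_y,r'_y)\le\frac{64}7(r_y-r'_y)^2$, and the total divergence is less than one. This contradicts the definition of $x^\star$. ∎

**Lemma 13.** Fix $\pi$ and $\beta\in(0,1)$, and let $\iota=\log(CZ/\beta)$. Draw $n_y\ge CH^4(S+\iota)$ outcomes of each pair $y$, and use hats for quantities of the empirical MDP. With probability at least $1-\beta$, for all $z$,
$$\|\hat p_z-p_z\|_1\le\frac1{32H^2},\qquad|\hat\Delta^\pi_z-\Delta^\pi_z|+\|\hat d^\pi_z-d^\pi_z\|_2\le CH\sqrt\iota\,\|d_z^\pi\|_n .$$

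*Proof.* The first bound follows from Hoeffding's inequality and a union bound over sets of states.

For the second, give each pair $y$ the vector reward $(r_y,e_y)$. The value of $\pi$ is then $\mathbf V=(V^\pi,\mu)$, and its gap at $z$ is $(\Delta^\pi_z,d_z^\pi)$. Put
$$\zeta_y=(\hat r_y-r_y,0)+\gamma(\hat p_y-p_y)\mathbf V .$$
The true values satisfy the Bellman equation of the empirical dynamics, with rewards $(\hat r_y,e_y)-\zeta_y$. So the error $E_z=(\hat\Delta^\pi_z-\Delta^\pi_z,\ \hat d_z^\pi-d_z^\pi)$ satisfies
$$E_z=\sum_y\hat d_z^\pi(y)\,\zeta_y=\sum_yd_z^\pi(y)\,\zeta_y+\sum_{y\in\pi}(\hat d_z^\pi-d_z^\pi)(y)\,\zeta_y .$$

The $\zeta_y$ are independent. Each is an average of $n_y$ independent centred vectors of norm at most $4H$. By [Pin94], independent centred vectors of norms at most $c_i$ in a Hilbert space have a sum of norm at least $x$ with probability at most $2\exp(-x^2/(2\sum_ic_i^2))$.

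This bounds the first sum on the right by $CH\sqrt\iota\,\|d^\pi_z\|_n$, for all $z$ at once. It also gives $\mathbb E\exp(n_y\|\zeta_y\|_2^2/(CH^2))\le2$. By independence and Markov's inequality,
$$\sum_{y\in\pi}\|\zeta_y\|_2^2\le\frac{CH^2(S+\iota)}{\min_yn_y}\le\frac14$$
with the required probability. By Cauchy–Schwarz, the second sum then has norm at most $\|E_z\|_2/2$. Rearranging proves the claim. ∎

### D.2 The batch algorithm

The algorithm maintains an accuracy $\theta$, gap estimates $\bar\Delta\ge0$, a policy $\pi$ on which $\bar\Delta$ vanishes, and an allocation $x\ge\mathbf 1$. It starts with $\theta=H$, $\bar\Delta=0$, $x=\mathbf 1$ and any $\pi$. Phase $i=1,2,\dots$ runs as follows.

1. If $\bar\Delta_z>\theta/2$ for all $z\notin\pi$, return $\pi$.
2. Post the batch $n=\lceil CH^8(\iota x+S\mathbf 1)\rceil$, where $\iota$ is that of Lemma 13 with $\beta=\delta/(2i^2)$. Form the empirical MDP from this batch alone.
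3. Let $x'$ minimize $\tilde F(x')$ subject to $x'\ge\mathbf 1$ and $\|\hat d^\pi_z\|_{x'}\le\bar\Delta_z+\theta$ for all $z$. This is a convex program.
4. Replace $\pi$ and $\bar\Delta$ by an optimal policy and the gaps of the empirical MDP. Replace $x$ by $x'$, and $\theta$ by $\theta/2$.

With probability at least $1-\delta$, the conclusion of Lemma 13 holds in every phase. On this event, we show by induction that at the start of each phase, for all $z$,
$$|\bar\Delta_z-\Delta_z|\le\tfrac12(\Delta_z+\theta),\qquad\|d^\star_z\|_x\le12H(\Delta_z+\theta).\tag{9}$$
Both bounds hold initially. Suppose they hold at the start of a phase.

**Estimation.** Pairs in $\pi$ have $\bar\Delta_z=0$, so they have $\Delta_z\le\theta$. Then (8) gives $\|d_z^\pi\|_x\le60H^2(\Delta_z+\theta)$ for every $z$. If the constant in step 2 is large enough, Lemma 13 yields
$$|\hat\Delta^\pi_z-\Delta_z^\pi|+\|\hat d_z^\pi-d_z^\pi\|_2\le\frac{\Delta_z+\theta}{32H}.\tag{10}$$

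**The new gaps.** The function $W=V^\star-V^\pi$ lies in $[0,H\theta]$, and $\Delta^\pi_z=\Delta_z-W(s)+\gamma p_zW$. By Lemma 13, $|(\hat p_z-p_z)W|\le\theta/(32H)$.

In the empirical MDP, shaping turns the rewards first into $-\hat\Delta^\pi$, and then into $-\Delta+e$, where
$$|e_z|\le\frac{\Delta_z+\theta}{16H}.$$
These rewards are at most $\theta/(16H)$ everywhere, and at least $-\theta/(16H)$ on $\pi^\star$. Their optimal value is therefore at most $\theta/16$ in absolute value. So the empirical gap at $z$ differs from $\Delta_z$ by at most
$$\frac\theta8+\frac{\Delta_z+\theta}{16}\le\frac12\Big(\Delta_z+\frac\theta2\Big).$$

**The new allocation.** By (9), (10) and $x'\ge\mathbf 1$, we have $\|d^\pi_z\|_{x'}\le2(\Delta_z+\theta)$. Then (8) gives
$$\|d_z^\star\|_{x'}\le6H(\Delta_z+\theta)\le12H(\Delta_z+\theta/2).$$
This completes the induction.

**Correctness.** By (9), optimal pairs have $\bar\Delta_z\le\theta/2$. So step 1 can only return $\pi^\star$. It does so once $\theta<\Delta_{\min}/2$, hence after at most $I=\lceil\log_2(4H/\Delta_{\min})\rceil$ batches. This argument uses neither the accuracy of the prices nor the assumption on the rewards.

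**Price.** Now assume that the rewards are as in Lemma 12, and that $\tilde F\le F\le2\tilde F$. Lemma 12, together with (8), (9) and (10), gives
$$\|\hat d^\pi_z\|_{x^\star}\le CH\sqrt\lambda\,(\bar\Delta_z+\theta).$$
So $CH^2\lambda x^\star$ is feasible in step 3, and $F(x')\le CH^2\lambda T_o$. The initial allocation satisfies $F(\mathbf 1)\le\min(\lambda T_o,DZ)$. Since $\lambda\le CH$, we obtain
$$\mathrm{Price}\le CH^{11}I\,\big(T_o\log(ZI/\delta)+DS^2A\big).\tag{11}$$

### D.3 Running the algorithm online

For $j=1,2,\dots$, make a fresh attempt from the current state. Attempt $j$ runs the batch algorithm with risk $\delta_j=\delta/(2j^2)$ through Survey-and-Serve$(1/20,1/16)$. It is abandoned after $2^j$ steps. The probability of ever returning a wrong policy is at most $\sum_j\delta_j\le\delta$.

Let $b_j$ be the right side of (11) at risk $\delta_j$, plus $\Lambda(1/20,1/16)$. Apply Theorem 5 to the request process that is cut off as soon as the survey ends at an invalid time or the conclusion of Lemma 13 fails. The price of this process always satisfies (11). By Markov's inequality, if $j\ge2$ and $2^j\ge8b_j$, then attempt $j$ returns an answer with probability at least
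$$1-\tfrac1{16}-\tfrac1{16}-\tfrac18=\tfrac34 .$$

Since $b_j$ grows only like $\log j$, the condition $2^j\ge8b_j$ holds from some index $j_0\ge2$ on, with
$$2^{j_0}=\widetilde O\big(H^{11}(T_o\log(1/\delta)+DS^2A)\big).$$
The expected total time is at most $2^{j_0}\big(1+\sum_{i\ge0}2^i4^{-i}\big)=3\cdot2^{j_0}$.

For an MDP with other reward laws, the allocation $(3H/\theta)^2\mathbf 1$ is always feasible in step 3. The same argument then applies with a larger $b_j$, still of order $\log j$. So the algorithm stops almost surely on every MDP of the class, and it is $\delta$-PC. ∎
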